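\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cc}{\operatorname{curl}\operatorname{curl}}

\begin{document}

\title{Stress focusing and wide boundary layers\\ in non-Euclidean plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize the F\"oppl--von K\'arm\'an energy of a disk of constant negative Gaussian curvature among deformations with $n\ge3$ waves. We prove that, as the thickness $\tau$ tends to zero, minimizers converge to the piecewise quadratic $n$-saddle of Gemmer and Venkataramani. Up to sign, this surface is the unique $n$-periodic isometric immersion of least bending energy. The convergence is not the one predicted by boundary layer theory. The relative correction to the energy is not of order $\tau^{1/3}$: it lies between $\tau^\epsilon$, for every $\epsilon>0$, and $1/\log(1/\tau)$. The correction to the curvature is not confined to layers of any power law width. Although the limit has bounded curvature, the curvature of every minimizer reaches $\tau^{-1+\epsilon}$. Thus a plate that has isometric immersions of finite energy, and whose edge is free, nevertheless focuses stress.
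\end{abstract}

\section{Introduction}

\subsection{Periodic non-Euclidean plates}

Gel disks that swell into a metric of constant negative curvature take on wavy shapes \cite{KVS}. In the F\"oppl--von K\'arm\'an (FvK) model \cite{LMP,GV12}, a deformation of the unit disk $B$ is a pair $\x=(\chi,\eta)\in W^{1,2}(B,\mathbb R^2)\times W^{2,2}(B)$ of in-plane and out-of-plane displacements. Its strain is $\gamma=\g[\x]-\g_1$, where
\[
\g[\x]=D\chi+D\chi^T+\nabla\eta\otimes\nabla\eta,\qquad
\g_1=\tfrac13(y\,dx-x\,dy)^2 .
\]
For a plate of dimensionless thickness $\tau$ and Poisson ratio $\nu\in[0,1/2]$, the energy is
\[
\E_\tau=\mathcal S+\tau^2\B=\int_BQ(\gamma)+\tau^2\int_BQ(D^2\eta),
\qquad Q(A)=\frac{(\operatorname{tr}A)^2}{1-\nu}-2\det A .
\]
The form $Q$ is positive definite on symmetric matrices. A deformation with $\gamma=0$ is an \textbf{isometric immersion}, and it satisfies $\det D^2\eta=-1$.

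Let $n\ge3$ and $\alpha=\pi/n$. As in \cite{GV12}, the set $\A_n$ of \textbf{$n$-periodic deformations} is defined by two conditions: $\eta$ changes sign under rotation by $\alpha$, and $\eta$ vanishes on the $2n$ rays whose polar angles are multiples of $\alpha$. These rays are the \textbf{lines of inflection}. The basic example is the \textbf{$n$-saddle} $\eta_n$ of \cite{GV11}, which equals $y(x-y\cot\alpha)$ on the first sector and is extended by odd reflection. It is the out-of-plane displacement of an isometric immersion with bending energy
\[
\B_n=\pi\Bigl(2+\frac{4\cot^2\alpha}{1-\nu}\Bigr).
\]
Its curvature is bounded and jumps across the lines of inflection, which meet at a \textbf{branch point}.

\subsection{Motivation for this study and earlier work}

Gemmer and Venkataramani \cite{GV12} asked how a plate of positive thickness resolves these defects. Working on annuli, they took $\eta_n$ as the limit of the minimizers in $\A_n$ and expanded about it. They found layers of width $\tau^{1/3}$ along the lines of inflection and of width $\tau^{1/2}$ along the edge, with bounded curvature in both.

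This picture underlies later work on hyperbolic sheets. In \cite{GSSV} it is argued that free sheets contain no ridges or cones, these being too expensive, and branch points are expected to be smoothed by the layers of \cite{GV12}. It is now known that branch points carry a topological index and obstruct approximation by smooth isometric immersions \cite{SV,DKM}; see also \cite{K}. These theorems concern exact isometries. To our knowledge, neither the limit of the minimizers in $\A_n$ nor their structure for $\tau>0$ has been established.

We show that on the disk the expected limit is correct, but the expected structure is not. The reason is a comparison of scales. Smoothing the lines of inflection over a width $h$ lowers $\B$ by an amount of order $h$. The only obstruction to doing this isometrically lies in a disk of radius $h$ about the branch point, where some material is left over. This material can be crumpled at a cost $h^2\tau^{-\epsilon}$. Crumpling is therefore favourable up to $h\sim\tau^\epsilon$. We also prove that no deformation with moderate curvature can gain as much.

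\subsection{Structure of paper and main results}

Minimizers of $\E_\tau$ over $\A_n$ exist by the direct method, and they satisfy
\begin{equation}\label{low}
\x\in\A_n,\qquad \E_\tau[\x]\le\tau^2\B_n .
\end{equation}
Throughout, $\tau$ is small and constants may depend on $n$ and $\nu$. Section 2 fixes notation. In section 3 we derive ansatz-free lower bounds, which identify the limit.

\begin{theorem}\label{T1}
If $\x$ satisfies \eqref{low}, then for one choice of sign
\[
\B_n-\B[\x]+\|D^2(\eta\mp\eta_n)\|_{L^2}^2\le\frac{C}{\log(1/\tau)} .
\]
In particular, $\pm\eta_n$ are the only minimizers of $\B$ among $n$-periodic isometric immersions.
\end{theorem}

The competitors here may have any number of further branch points. In section 4 we smooth the lines of inflection, and in section 5 we crumple the leftover material. Section 6 combines these constructions with the lower bounds to prove the main result.

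\begin{theorem}\label{T2}
Let $\x_\tau=(\chi_\tau,\eta_\tau)$ minimize $\E_\tau$ over $\A_n$, with the sign chosen so that $\eta_\tau\to\eta_n$.
\begin{enumerate}[(i)]
\item For every $\epsilon>0$ there is $c_\epsilon>0$ such that
\[
c_\epsilon\tau^\epsilon\le\B_n-\frac{\E_\tau[\x_\tau]}{\tau^2}\le\frac{C}{\log(1/\tau)} .
\]
\item For every $\epsilon>0$ and $2<p\le\infty$ there is $c_{\epsilon,p}>0$ such that
\[
\|D^2\eta_\tau\|_{L^p(B)}\ge c_{\epsilon,p}\,\tau^{-1+2/p+\epsilon}.
\]
\item For every $\delta>0$, the fraction of $\int_B|D^2(\eta_\tau-\eta_n)|$ contributed by points within distance $\tau^\delta$ of the lines of inflection or of $\partial B$ tends to zero.
\end{enumerate}
\end{theorem}

The rate $\tau^{-1+2/p}$ is that of a cone whose tip is rounded on the scale of the thickness. On an annulus the leftover material can be placed in the hole, and the expansion about $\eta_n$ fails already at leading order.

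\begin{proposition}\label{annulus}
On every annulus $r_0<|z|<1$ with $0<r_0<1$ there is an $n$-periodic isometric immersion with less bending energy than $\eta_n$. Hence no sequence of $n$-periodic minimizers on the annulus converges weakly to $\pm\eta_n$ as $\tau\to0$.
\end{proposition}

\section{F\"oppl--von K\'arm\'an energy on a sector}

We write $z=(x,y)$ and let $J$ be rotation by $\pi/2$. We fix a smooth radial mollifier $\varphi$ that is positive exactly on $B$, and put $f_\lambda=f*\varphi_\lambda$. With $\cc A=\partial_{yy}A_{11}-2\partial_{xy}A_{12}+\partial_{xx}A_{22}$, we have in the sense of distributions
\begin{equation}\label{gauss}
\det D^2\eta=-\tfrac12\cc(\nabla\eta\otimes\nabla\eta),\qquad
\rho:=\det D^2\eta+1=-\tfrac12\cc\gamma .
\end{equation}
Condition \eqref{low} implies $\|\gamma\|_{L^2}\le C\tau$ and $\|D^2\eta\|_{L^2}\le C$.

Let $S\subset B$ be the open sector between $e_0=(1,0)$ and $e_1=(\cos\alpha,\sin\alpha)$. We use the oblique coordinates $z=ue_0+ve_1$ and the linear function $\sigma(z)=u+v$. On $S$ we have $\eta_n=uv\sin\alpha$. Let $\triangle_\delta=\{u,v\ge0,\ \sigma\le1-\delta\}$ and $\triangle=\triangle_0$. Let $G$ be the group generated by the reflections in the lines of inflection, and let $\Pi_\delta$ be the polygon $G\triangle_\delta$.

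For $\x\in\A_n$, the extension $\hat\eta$ of $\eta|_S$ by odd reflection lies in $W^{2,2}(B)$. Dilating and mollifying $\hat\eta$ approximates $\eta|_S$ by smooth functions that vanish on the sides of $S$. This justifies the integrations by parts below.

The quantity that links energy to topology is
\[
\D_\delta[\eta]=\int_{\triangle_\delta}\min\{T,2\}\,du\,dv,\qquad
T=T[\eta]=2+\frac{(\partial_u-\partial_v)^2\eta}{\sin\alpha}.
\]
We write $\D=\D_0$ and $\D^*[\eta]=\min\{\D[\eta],\D[-\eta]\}$. Note that $T[\eta_n]=0$ and $\D\le1$.

\section{Lower bounds for the energy of periodic configurations}

\subsection{Comparison with the $n$-saddle}

\begin{lemma}\label{calib}
If $\x$ satisfies \eqref{low}, then
\[
\B_n-\B[\x]+c\|D^2(\eta-\eta_n)\|_{L^2}^2\le C\max\{\D[\eta],0\}+C\tau^{1/5}.
\]
\end{lemma}

\begin{proof}
Put $\zeta=\eta-\eta_n=Z\sin\alpha$. On $S$,
\[
\Delta\eta_n=-2\cot\alpha,\qquad
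\Delta\zeta=\frac{Z_{uu}+Z_{vv}-2\cos\alpha\,Z_{uv}}{\sin\alpha},\qquad
\rho=\det D^2\zeta-2Z_{uv}.
\]
The arc of $S$ is $v=V(u)=(1-u^2\sin^2\alpha)^{1/2}-u\cos\alpha$, or equivalently $u=V(v)$. Since $Z_u(u,0)=0$,
\[
\int_SZ_{uu}\,du\,dv=-\int_SV'(u)Z_{uv}\,du\,dv-\int_0^1Z_u(0,v)\,dv .
\]
The same holds with $u$ and $v$ exchanged. Both identities also hold on $\triangle$ with $V(u)=1-u$, which shows that the two boundary terms add up to $\int_\triangle T\,du\,dv$. Define
\[
\phi=2\cos\alpha\Bigl(\frac{u}{\sqrt{1-u^2\sin^2\alpha}}+\frac{v}{\sqrt{1-v^2\sin^2\alpha}}\Bigr),
\qquad \phi_*=2(1-\nu)\in[1,2].
\]
Expanding $(\Delta\eta)^2$, we obtain, with integrals taken with respect to area,
\begin{equation}\label{ident}
\frac{1-\nu}{2n}(\B[\x]-\B_n)=\int_S\bigl[(\Delta\zeta)^2-\phi\det D^2\zeta+(\phi-\phi_*)\rho\bigr]
-\frac{4\cos\alpha}{\sin^2\alpha}\int_\triangle T .
\end{equation}
Because $\cos\alpha\ge1/2$, we have $\phi\ge\sigma$. On the arc the two square roots equal $v+u\cos\alpha$ and $u+v\cos\alpha$, so $\phi\le2$ there. Since $\phi$ is convex and $\phi(0)=0$, it follows that $\phi\le2|z|$.

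We first remove the term containing $\rho$. The periodic extension of $\phi$ to $B$ is Lipschitz. Let $\vartheta$ be a radial cutoff that passes from $1$ to $0$ between the radii $1-3\lambda$ and $1-2\lambda$, and put $\tilde\phi=\phi_*+\vartheta(\phi_\lambda-\phi_*)$. Replacing $\phi$ by $\tilde\phi$ changes the right side of \eqref{ident} by $2\int(\phi-\tilde\phi)Z_{uv}=O(\lambda^{1/2})$. By periodicity and \eqref{gauss},
\[
\int_S(\tilde\phi-\phi_*)\rho=\frac1{2n}\int_B(\tilde\phi-\phi_*)\rho=O(\tau\lambda^{-2}).
\]
Take $\lambda=\tau^{2/5}$. In the remaining term we change $\tilde\phi$ by $O(\lambda)$ so that $\min\{\sigma,1\}\le\tilde\phi\le2|z|$. Up to $O(\tau^{1/5})$, the first integral in \eqref{ident} is then
\[
q=\int_S\bigl[(\Delta\zeta)^2-\tilde\phi\det D^2\zeta\bigr].
\]

Let $(x_1,x_2)$ be orthonormal coordinates with $x_1$ along the bisector of $S$. Put $k=\tan(\alpha/2)$ and $\mu(x_1)=(1-\sigma)_+^2$. Two integrations by parts give
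\[
\int_S\mu\det D^2\zeta=-\frac12\int_S\mu''\zeta_2^2+\oint_{\partial S}\Bigl(\frac12\mu'\zeta_2^2\,dx_2-\mu\zeta_2\,d\zeta_1\Bigr).
\]
On the sides $x_2=\pm kx_1$ we have $\zeta_1=\mp k\zeta_2$, so the last integrand is $\pm\frac k2d(\mu\zeta_2^2)$. Its integral vanishes, because $\nabla\zeta(0)=0$ for smooth $\zeta$. Each cross section of $\triangle$ has length at most $2\sin(\alpha/2)$, and $\zeta_2$ has mean zero on it. Since $\mu''=2/\cos^2(\alpha/2)$ on $\triangle$, Wirtinger's inequality yields
\[
\int_S\mu\det D^2\zeta\ge-\frac{4k^2}{\pi^2}\int_\triangle\zeta_{22}^2 .
\]
The function $\beta=\tilde\phi+\mu$ takes values in $[3/4,2]$, and
\[
(\Delta\zeta)^2-\beta\det D^2\zeta=\bigl(\zeta_{11}+(1-\tfrac\beta2)\zeta_{22}\bigr)^2+\beta\zeta_{12}^2+\bigl(\beta-\tfrac{\beta^2}4\bigr)\zeta_{22}^2,
\qquad \beta-\tfrac{\beta^2}4\ge\tfrac{39}{64}.
\]
Finally, $T=2k\zeta_{22}$ and $T\le\min\{T,2\}+T^2/8$, whence
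\[
\frac{4\cos\alpha}{\sin^2\alpha}\int_\triangle T\le4\cot\alpha\,\D[\eta]+\frac{1-k^4}{2}\int_\triangle\zeta_{22}^2 .
\]
The lemma follows because
\[
\frac{39}{64}-\frac{4k^2}{\pi^2}-\frac{1-k^4}2\ge\frac7{64}-\frac8{\pi^4}>0 .\qedhere
\]
\end{proof}

\subsection{The obstruction at the branch point}

Consider the maps $F_\pm=z\pm J\nabla\eta$, which satisfy $\det DF_\pm=\rho$. For an isometric immersion they are the classical first integrals of the two families of asymptotic curves. The use of degree to detect branch points follows \cite{SV,DKM}, where it is applied to the Gauss map.

\begin{lemma}\label{degree}
Let $\eta\in C^1\cap W^{2,2}(\Pi_\delta)$ be odd across the lines of inflection, and let $\ell>0$. Then one of the following holds.
\begin{enumerate}[(a)]
\item $\min\{\D_\delta[\eta],\D_\delta[-\eta]\}\le C\ell$.
\item For $F=F_+$ or $F=F_-$ there is a $G$-invariant open set $U\subset\Pi_\delta$ such that $|F|=\ell$ on $\partial U$ and $\deg(F,U,\xi)\ne0$ for all $|\xi|<\ell$.
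\end{enumerate}
\end{lemma}

\begin{proof}
Both maps commute with $G$, so they vanish at $0$. Let $U$ be the component of $\{|F|<\ell\}$ in $\Pi_\delta$ that contains $0$.

Suppose that $U$ misses $\partial\Pi_\delta$. Without changing its degree, we may replace $F$ by a smooth map that commutes with rotation by $2\pi/n$ and is the identity near $0$. In complex notation, let $a$ be a small regular value of $F(z)/z$. The map $F(z)-az$ has index $1$ at the origin, and its other zeros form orbits of $n$ points with equal indices. Hence the degree is $1$ modulo $n$, and (b) holds.

Otherwise there are paths $\Gamma_\pm$ from $0$ to $\partial\Pi_\delta$ on which $|F_\pm|<\ell$. Using $G$, we fold them into $\triangle_\delta$. As $F_++F_-=2z$, they do not meet where $\sigma\ge2\ell$. We may assume $2\ell<1-\delta$, since otherwise (a) is trivial. Start each path at its last point with $\sigma=2\ell$. By disjointness, the first points at which the paths reach a section $\{\sigma=\text{const}\}$ occur in the same order on every section. Replacing $\eta$ by $-\eta$ exchanges $F_+$ and $F_-$, so we may assume that the point of $\Gamma_-$ has the smaller value of $u$.

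The function
\[
f=\frac{\eta_v-\eta_u}{\sin\alpha}=\sigma-\sigma(F_+)=\sigma(F_-)-\sigma
\]
increases by at least $2\sigma-C\ell$ between these two points. Along the section, $df/du=2-T$. Therefore, on almost every section,
\[
\int\min\{T,2\}\,du=2\sigma-\int(2-T)_+\,du\le C\ell .
\]
This bound is obvious for $\sigma\le2\ell$. Integration in $\sigma$ gives (a).
\end{proof}

\subsection{Estimates at positive thickness}

The stretching energy controls $\rho$ only in $W^{-2,2}$, so we mollify before using the degree. Part (i) below rests on a square function estimate of Dorronsoro type \cite{Do}. Part (ii) adapts the commutator argument of \cite{CDS}.

\begin{lemma}\label{two}
Let $\x$ satisfy \eqref{low}.
\begin{enumerate}[(i)]
\item For either sign, $\D^*[\eta]\le C\|D^2(\eta\mp\eta_n)\|_{L^2}\,(\log(1/\tau))^{-1/2}+C\tau^{1/16}$.
\item For $2<p\le\infty$ and $0<\lambda<1/4$,
\[
\D^*[\eta]\le C_p\bigl(\lambda+\tau/\lambda+\lambda^{1-2/p}\|D^2\eta\|_{L^p}\bigr)^{1/3}.
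\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $I(\lambda)=\int_{\Pi_{2\lambda}}|\det D^2\hat\eta_\lambda+1|$, and apply lemma \ref{degree} to $\hat\eta_\lambda$. In case (b) the image of $F$ covers a disk of radius $\ell$, so $\pi\ell^2\le I(\lambda)$. Thus (a) holds for all larger $\ell$. At distance more than $\lambda$ from the sides of $S$, Jensen's inequality gives $\min\{T[\pm\hat\eta_\lambda],2\}\ge(\min\{T[\pm\eta],2\})_\lambda$. Strips of width $C\lambda$ along $\partial\triangle$ contribute $O(\lambda^{1/2})$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{DI}
\D^*[\eta]\le CI(\lambda)^{1/2}+C\lambda^{1/2}.
\end{equation}

Extend $\zeta=\hat\eta\mp\eta_n$ to $\mathbb R^2$ so that $E=\int_{\mathbb R^2}|D^2\zeta|^2\le C\|D^2(\eta\mp\eta_n)\|_{L^2(B)}^2$. At a point $z\in\triangle_{2\lambda}$ farther than $\lambda$ from the sides, $D^2\eta_n$ is constant on the support of the mollifier. Therefore
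\[
\det D^2\hat\eta_\lambda+1=\rho_\lambda+\bigl[\det D^2\zeta_\lambda-(\det D^2\zeta)_\lambda\bigr].
\]
The first term is $O(\tau\lambda^{-2})$ in $L^2$. The bracket is unchanged when a quadratic polynomial is subtracted from $\zeta$. We subtract the Taylor polynomial of $\zeta_\lambda$ at $z$ and use \eqref{gauss} to bound the bracket by
\[
C\lambda^{-4}\int_{|h|<\lambda}|\nabla\zeta(z+h)-\nabla\zeta_\lambda(z)-D^2\zeta_\lambda(z)h|^2\,dh .
\]
By Plancherel's theorem, the integral of this expression in $z$ is at most
\[
C\int\min\{\lambda|\xi|,(\lambda|\xi|)^{-1}\}^2\,|\widehat{D^2\zeta}(\xi)|^2\,d\xi ,
\]
whose integral against $d\lambda/\lambda$ is at most $CE$.

Near the lines we use $|\det D^2\hat\eta_\lambda+1|\le C(1+|D^2\zeta_\lambda|^2)$. For the line $y=0$, put $f(y)=\|D^2\zeta(\cdot,y)\|_{L^2(\mathbb R)}$. Then
\[
\int_{|y|<\lambda}|D^2\zeta_\lambda|^2\le C\lambda\Bigl(\frac1\lambda\int_{-2\lambda}^{2\lambda}f\Bigr)^2 .
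\]
By Hardy's inequality, the integral of the right side against $d\lambda/\lambda$ is also at most $CE$. Altogether,
\[
\int_{\tau^{1/4}}^{\tau^{1/8}}I(\lambda)\,\frac{d\lambda}\lambda\le CE+C\tau^{1/8}.
\]
So $I(\lambda)\le CE/\log(1/\tau)+C\tau^{1/8}$ for some $\lambda$ in this range, and \eqref{DI} gives (i).

(ii) Put $\omega=\lambda^{1-2/p}\|D^2\eta\|_{L^p}$. Since $\D\le1$, we may assume $\omega\le1$. By Morrey's inequality, $\eta$ and $\hat\eta$ are $C^1$, and $\nabla\eta$ oscillates by at most $C\omega$ on disks of radius $\lambda$. Apply lemma \ref{degree} to $\hat\eta$ with $\delta=2\lambda$ and $\ell=K(\omega+\tau/\lambda)^{1/3}$. As $\D\le\D_{2\lambda}+4\lambda$, it suffices to exclude (b) when $K$ is large.

Suppose that (b) holds, and let $U_0=U\cap S$. The map $F$ sends each line of inflection into the straight line containing it. By additivity of the degree and equivariance, $\deg(F,U_0,\xi)\ne0$ for some $\xi$ with $|\xi|=\ell/2$ on the bisector of one of the $2n$ sectors. This point has distance at least $c\ell$ from $F(\partial U_0)$. The map $\tilde F=z\pm J\nabla\eta_\lambda$ is within $C\omega\le c\ell/4$ of $F$ on $U_0$. Choose $\psi\in C_c^\infty(B(\xi,c\ell/2))$ with $\int\psi=\ell^2$ and $|\nabla\psi|\le C/\ell$. Then $\psi(\tilde F)$ has compact support in $U_0$, and the degree formula gives
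\[
\ell^2\le\Bigl|\int_{U_0}\psi(\tilde F)\det D\tilde F\Bigr|,\qquad
\det D\tilde F=-\tfrac12\cc(\gamma_\lambda-\Sigma),
\]
where $\Sigma=(\nabla\eta\otimes\nabla\eta)_\lambda-\nabla\eta_\lambda\otimes\nabla\eta_\lambda$. The field $\Sigma$ is unchanged when a constant is subtracted from $\nabla\eta$. Hence the oscillation bound and Poincar\'e's inequality give
\[
|\nabla\Sigma(z)|\le C\omega\Bigl(\lambda^{-2}\int_{B(z,\lambda)}|D^2\eta|^2\Bigr)^{1/2},
\]
and so $\|\nabla\Sigma\|_{L^2}\le C\omega$. Also $\|\nabla\gamma_\lambda\|_{L^2}\le C\tau/\lambda$ and $\|D\tilde F\|_{L^2}\le C$. One integration by parts yields $\ell^3\le C(\omega+\tau/\lambda)$, which is false for large $K$.
\end{proof}

\begin{proof}[Proof of theorem \ref{T1}]
Change the sign of $\eta$ if necessary, so that $\D[\eta]=\D^*[\eta]$. Insert lemma \ref{two}(i) into lemma \ref{calib} and use Young's inequality. An isometric immersion with $\B\le\B_n$ satisfies \eqref{low} for every $\tau$, and therefore has $\eta=\pm\eta_n$.
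\end{proof}

\section{Smoothing the lines of inflection}

We call $R=-\gamma$ the \textbf{slack} of a deformation. Let
\[
s=\beta\,|\operatorname{Im}z^n|\,\varphi(z),
\]
where $\beta>0$ is a small constant. The function $s$ is Lipschitz, positive on $S$ and zero on $\partial S$, and $s^2$ is smooth.

\begin{lemma}\label{smooth}
For small $\beta$ there is an $n$-periodic deformation $\bar\x=(\bar\chi,\bar\eta)$ of the plane with slack $s^2I$. It is smooth inside each sector, $D^2\bar\eta$ is bounded, and for some $c_0>0$
\begin{equation}\label{gain}
\int_{|z|<L}\bigl[Q(D^2\bar\eta)-Q(D^2\eta_n)\bigr]=-c_0L+O(1)\qquad\text{for all }L>0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{gauss} we must solve $\det D^2\bar\eta=-m^2$, where $m=(1-\frac12\Delta(s^2))^{1/2}$. We use characteristic coordinates. Consider the semilinear Goursat problem
\begin{equation}\label{goursat}
\partial_v(m(X)X_u)+\partial_u(m(X)X_v)=0,\qquad X(u,0)=ue_0,\quad X(0,v)=ve_1 .
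\end{equation}
Since $m-1=O(\beta^2)$ in every $C^k$ norm, Picard iteration gives a unique smooth solution on $[0,2]^2$, within $O(\beta^2)$ of $ue_0+ve_1$ in $C^1$. Near $u=2$ and near $v=2$ we have $|X|>1$, so the equation reads $X_{uv}=0$. We continue $X$ to the whole quadrant by this equation. Then $X$ is a diffeomorphism onto the infinite sector, with $X_u=e_0$ for $u\ge2$ and $X_v=e_1$ for $v\ge2$.

By \eqref{goursat} there is a map $Y$ with $Y_u=mJX_u$, $Y_v=-mJX_v$ and $Y(0)=0$. The form $Y\cdot dX$ is closed and vanishes along both sides. Hence $Y=\nabla\bar\eta(X)$ for a function $\bar\eta$ that vanishes on both sides. It satisfies $\det D^2\bar\eta=-m^2$ and $|D^2(\bar\eta-\eta_n)|\le C\beta^2$. By uniqueness it is symmetric about the bisector, so its odd extension is $n$-periodic and $C^{1,1}$. Since $\cc(\g_1-s^2I-\nabla\bar\eta\otimes\nabla\bar\eta)=0$, Saint-Venant's theorem provides $\bar\chi$.

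Let $\zeta=\bar\eta-\eta_n$. Where $u\ge2$ we have $D^2\bar\eta\,e_0=Je_0=D^2\eta_ne_0$. Thus $\zeta_x$ is constant there, and it vanishes on the side, so $\zeta=f(y)$. Similarly $e_1\cdot\nabla\zeta=0$ where $v\ge2$. It follows that $f'(y)=0$ for $y\ge3$. On the side $y=0$ we have $m^2=1-|\nabla s|^2$, and so
\[
f'(0)=\int_0^1(m(x,0)-1)\,dx\le-c\beta^2 .
\]
Outside a bounded set, the integrand in \eqref{gain} is therefore supported in $4n$ congruent half strips. Its integral across each of them is
\[
\frac1{1-\nu}\int_0^\infty\bigl(f''^2-4\cot\alpha\,f''\bigr)\,dy
=\frac1{1-\nu}\Bigl(\int_0^3f''^2\,dy+4\cot\alpha\,f'(0)\Bigr)\le C\beta^4-c\beta^2 .
\]
This is negative for small $\beta$.
\end{proof}

For a deformation $\x$ of the plane, put $\x^h(z)=(h^3\chi(z/h),h^2\eta(z/h))$. Its strain is $h^2\gamma(z/h)$.

\begin{proof}[Proof of proposition \ref{annulus}]
If $h\le r_0$, then $\bar\x^h$ is an isometric immersion of the annulus. By \eqref{gain}, its bending energy is less than that of $\eta_n$ by $c_0h(1-r_0)+O(h^2)$. Fix a small $h$. The last assertion follows from weak lower semicontinuity of $\B$.
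\end{proof}

\section{Crumpling near the branch point}

On the disk the slack has to be absorbed. This section proves the following.

\begin{proposition}\label{crumple}
For every $\epsilon>0$ and every small $\tau$ there is a deformation $\x$ of $S$, equal to $\bar\x$ outside a compact subset of $S$, such that
\[
\|\gamma\|_{L^2(S)}\le C_\epsilon\tau,\qquad \|D^2\eta\|_{L^2(S)}^2\le C_\epsilon\tau^{-\epsilon}.
\]
\end{proposition}

We replace the deformation by an origami and round its creases without strain. The slack then survives mainly near the vertices, where we repeat the procedure. Origami approximation goes back to \cite{BZ}. It was combined with smoothing of the creases by Conti and Maggi \cite{CM}, and an FvK version is in \cite{Vi}. For flat sheets with periodic data, an iteration producing second derivatives in weak $L^2$ is given in \cite{Conf}. Proposition \ref{crumple} is a less precise statement of the same kind. We need it for a curved metric and fixed boundary values, and we prove it from the beginning.

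We shall use the identity
\begin{equation}\label{gauge}
\g[\chi+(\eta-L/2)\nabla L,\ \eta-L]=\g[\chi,\eta]\qquad\text{for affine }L .
\end{equation}
Fix an integer $N\ge2$ and write $\langle z\rangle=1+|z|$.

\subsection{Creases and vertices}

Suppose that $\eta=L+j|x|$ near a segment of the $y$-axis. Let $Z(x,y)$ equal $|x|$ outside a thin strip. Replace $\eta$ by $L+jZ$ and add $\xi-j(Z-|x|)\nabla L$ to $\chi$. By \eqref{gauge}, this changes $\g$ by
\begin{equation}\label{change}
j^2(\nabla Z\otimes\nabla Z-e_x\otimes e_x)+D\xi+D\xi^T .
\end{equation}
Fix a smooth even function $Z_*$ with $Z_*=|x|$ for $|x|\ge1$ and $\int(1-Z_*'^2)=0$. One is obtained by adding a suitable multiple of a bump to a convex smoothing of $|x|$. For
\[
Z=\omega Z_*(x/\omega),\qquad \xi=\frac{j^2}2\int_{-\infty}^x(1-Z_x^2)\,dx\;e_x ,
\]
the expression \eqref{change} vanishes, and the modification is supported in $|x|\le\omega$. We call it \textbf{rounding with width $\omega$}.

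\begin{lemma}\label{vertex}
Let $b\in(0,1)$. Let $(\chi,\eta)$ be continuous on $\mathbb R^2$ and linear on each of finitely many sectors with apex $0$ and angles at least $b$. Assume $|\nabla\eta|\le1/b$ and $|\g[\chi,\eta]|\le\delta\le1$. Call a ray between two sectors strong if $|j|\ge b$ on it, and assume that the strong rays divide the plane into angles of at most $\pi-b$.

Then there are $\omega_0,C>0$, depending only on $b$ and $N$, with the following property. Given a width in $[\omega_0/2,2\omega_0]$ for each ray, there is a Lipschitz pair $(\chi',\eta')$ such that:
\begin{enumerate}[(i)]
\item $|\chi'-\chi|+|\eta'-\eta|+|\nabla\eta'|+|D^2\eta'|\le C$, and $\eta'$ is smooth;
\item $\g[\chi',\eta']=-R_*+O(\delta)$, where
\[
C^{-1}\langle z\rangle^{-N-2}I\le R_*\le C\langle z\rangle^{-N-2}I,\qquad|\nabla R_*|\le C\langle z\rangle^{-N-2};
\]
\item for $|z|\ge3$, the values and first derivatives of $(\chi',\eta')$ differ by $O(|z|^{-N-1}+\delta)$ from those of the pair obtained by rounding each ray with its given width.
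\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega$ be small. Until $\omega$ is fixed, constants do not depend on it.

\emph{Step 1: mollification.} We have $\g[\chi_\omega,\eta_\omega]=-\Sigma+O(\delta)$, where
\[
\Sigma(z)=\frac12\iint\bigl(\nabla\eta(z')-\nabla\eta(z'')\bigr)^{\otimes2}\varphi_\omega(z-z')\varphi_\omega(z-z'')\,dz'dz''\ge0 .
\]
Within distance $\omega/2$ of a strong ray $e$, both adjacent sectors have weight at least $c$ in this integral. Hence $\Sigma\ge c\,n_e\otimes n_e$ there, where $n_e$ is the unit normal of $e$.

\emph{Step 2: spreading the slack.} Between consecutive strong rays with unit directions $t$ and $t'$, define
\[
\Psi(at+a't')=(1+a+2a')^{-N}+(1+2a+a')^{-N},\qquad a,a'\ge0 .
\]
This function is continuous on $\mathbb R^2$. At $a'=0$ we have $\partial_{a'}\Psi\le\partial_a\Psi<0$, so the inward normal derivative is negative. The same holds at $a=0$. Therefore
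\[
D^2\Psi=H-\sum_{e\text{ strong}}m_e\,n_e\otimes n_e ,
\]
where $H$ is comparable to $\langle z\rangle^{-N-2}I$ and $m_e$ is a positive measure on $e$. The $i$th derivative of the density of $m_e$ is $O(\langle z\rangle^{-N-1-i})$. Add $-\frac12c_1\omega\nabla\Psi_{\omega/2}$ to $\chi_\omega$. Up to $O(\delta)$, the tensor $-\g$ becomes
\[
c_1\omega H_{\omega/2}+\Sigma',\qquad
\Sigma'=\Sigma-c_1\omega\sum_e(m_e)_{\omega/2}\,n_e\otimes n_e .
\]
By step 1, $\Sigma'\ge0$ if the constant $c_1$ is small.

\emph{Step 3: removing $\Sigma'$ far from the origin.} Take a ray as the positive $y$-axis, and work in the strip $|x|\le\omega$, $y\ge1$. These strips are disjoint. In the strip,
\[
\eta_\omega=L+jZ_1(x),\qquad Z_1=|x|*\varphi_\omega,\qquad
\Sigma'=j^2(1-Z_1'^2-r)\,e_x\otimes e_x .
\]
Here $r=c_1\omega j^{-2}(m_e)_{\omega/2}$ if the ray is strong, and $r=0$ otherwise. The function $r$ is even in $x$, and $0\le r\le1-Z_1'^2$.

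Put $\omega_0=c_2\omega$, and let $Z_0$ be the rounding profile with the given width. Since $Z_1\ge\max\{|x|,c\omega\}$, we have $Z_0\le Z_1$ if $c_2$ is small. Define
\[
Z_\mu=Z_0+\mu(Z_1-Z_0),\qquad \Lambda(\mu)=\int(1-Z_\mu'^2)\,dx .
\]
Then $\Lambda$ is a concave quadratic with coefficients $O(\omega)$. Moreover $\Lambda(0)=0$ and $\Lambda'(1)=2\int Z_1''(Z_1-Z_0)\ge c\omega$. Let $\vartheta(y)$ be a cutoff equal to $1$ for $y\le3/2$ and to $0$ for $y\ge2$. The equation
\begin{equation}\label{mu}
\Lambda(\mu(y))=\vartheta\Lambda(1)+(1-\vartheta)\int r\,dx
\end{equation}
determines $\mu(y)\in[0,1]$, with $\mu=1$ for $y\le3/2$ and $\mu^{(i)}=O(y^{-N-1-i})$.

Replace the profile $Z_1$ by $Z=Z_{\mu(y)}(x)$, and add $\xi-j(Z-Z_1)\nabla L$ to the in-plane displacement. Here $\xi=0$ for $x\le-\omega$ and
\[
2\partial_x\xi_1=j^2\bigl[(1-\vartheta)(1-Z_1'^2-r)-Z_x^2+Z_1'^2\bigr],\qquad
\partial_x\xi_2=-\partial_y\xi_1-j^2Z_xZ_y .
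\]
The first right side is even in $x$ and has integral zero by \eqref{mu}. So $\xi_1$ is odd and supported in the strip. The second right side is then odd, so $\xi_2$ is supported in the strip too. Both vanish for $y\le3/2$.

By the computation in \eqref{change}, the effect is to multiply $\Sigma'$ by $\vartheta$ and to add to $\g$ the term
\[
(j^2Z_y^2+2\partial_y\xi_2)\,e_y\otimes e_y=O(\omega^2y^{-N-3}).
\]
Indeed, $Z_1-Z_0=O(\omega)$, and each integration across the strip supplies a factor $\omega$. We now fix $\omega$ so small that this term is dominated by $\frac12c_1\omega H_{\omega/2}$. This gives (ii).

The jump of the gradient of a continuous piecewise linear field has rank one, so it is controlled by its symmetric part. Thus $D\chi$ is bounded up to a constant matrix, and (i) follows. For the same reason, \eqref{gauge} shows that the gradient of $\chi+\eta\nabla L$ jumps by $O(\delta)$ across the ray. Mollification therefore changes this field by $O(\delta)$ in $W^{1,\infty}$ on the strip. For $|z|\ge3$, every other difference from the rounded pair contains a factor $\mu$, $r$ or $\nabla\Psi_{\omega/2}$, or a derivative of one. This proves (iii).
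\end{proof}

\subsection{One generation of folds}

In this subsection $s$ denotes any continuous function that is positive on $S$ and zero elsewhere. A locally Lipschitz deformation of $S$ with $\eta\in C^{1,1}_{\rm loc}$ has \textbf{type $(A,\theta,\kappa,s)$} if the following hold almost everywhere, with $\ell=s/\kappa$:
\begin{enumerate}[(a)]
\item $|\nabla\eta|+s\le A$, $|D^2\eta|\le\theta\kappa$, and $s$ is $\theta\kappa$-Lipschitz;
\item $A^{-1}s^2I\le R\le As^2I$;
\item $|R(z)-R(z')|\le A\theta s(z)^2$ whenever $|z-z'|\le\ell(z)$.
\end{enumerate}

\begin{lemma}\label{stage}
For each $A\ge1$ there are $A'\ge1$ and $\theta_0>0$, depending only on $A$ and $N$, with the following property. Suppose that $0<w\le\theta\le\theta_0$, that $\kappa\ge w^{-N}$, and that $\x$ has type $(A,\theta,\kappa,s)$. Then there is $\x'$ of type $(A',\theta,\kappa',s')$, with $\kappa'=A'\kappa/(\theta w)$, such that
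\begin{gather}
|\x'-\x|\le A's^2/\kappa,\qquad|\nabla(\eta'-\eta)|\le A's,\label{close}\\
\int_S(s')^{6/N}\le A'w^2\int_Ss^{6/N}.\label{area}
\end{gather}
\end{lemma}

\begin{proof}
All constants depend only on $A$ and $N$, and $\theta_0$ is chosen last.

\emph{Step 1: local frames.} Let $\bar R(z)$ be the mean of $R$ on $B(z,\ell(z))$. For $z_0\in S$, the tensor $\g_1(z)-\g_1(z-z_0)$ is affine in $z$. It therefore equals $Dq+Dq^T$ for a quadratic field $q=q_{z_0}$, unique up to an infinitesimal rigid motion. Subtract $q$ from $\chi$, and apply \eqref{gauge} with the tangent plane of $\eta$ at $z_0$. Then measure $z-z_0$, $\eta$ and $\chi$ in the units $\ell$, $s\ell$ and $s^2\ell$, evaluated at $z_0$. We call the result the frame at $z_0$. It is used on a disk of large fixed radius, which corresponds to a subset of $S$ because $\ell$ is $\theta$-Lipschitz.

In this frame $\g_1$ is replaced by a tensor of size $O(\kappa^{-2})$, and $\kappa^{-2}\le\theta w^N$. Put $R_0=\bar R(z_0)/s(z_0)^2$. By (a), (c) and the inequalities of Korn and Sobolev, the rigid motion can be chosen so that, uniformly,
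\begin{equation}\label{frame}
\eta=O(\theta),\qquad \chi=-\tfrac12R_0z+O(\theta).
\end{equation}

\emph{Step 2: the mesh.} We use the perturbation method for stable Delaunay triangulations \cite{BDG}. Take a maximal set of points of $S$, called sites, with $|P-P'|\ge\min\{\ell(P),\ell(P')\}$. Move them one at a time, each by at most $\ell/10$. When placing $P$ we require that, in its frame, no $R_0$-circle of radius at most $4\sqrt A$ passes within $c$ of $P$ and of three sites already placed. Three separated points within $c$ of such a circle determine it up to $O(c)$. Each of the boundedly many relevant triples thus excludes an area $O(c)$, and the requirement can be met for small $c$.

In any frame, consider the Voronoi diagram of the sites for the metric $R_0$. Its cells have bounded size, exactly three meet at each vertex, and its edges have length bounded below. Nearby frames have metrics that differ by $O(\theta)$. For small $\theta$ they therefore give the same combinatorics, with vertices that differ by $O(\theta)$. Fix the position $O$ of each Voronoi vertex using one nearby frame.

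\emph{Step 3: an origami.} At the sites we keep the values of $\x$. Call a segment $[z,z']$, with values given at its ends, \textbf{taut} if
\[
(\eta-\eta')^2+2(\chi-\chi')\cdot(z-z')=\int_0^1\bigl[\g_1(z+t(z'-z))-w^N\bar R(z)\bigr](z'-z,z'-z)\,dt .
\]
Here $z$ is the end that was constructed first. Pass to a frame, add $\frac12R_0z$ to $\chi$, and use $R_0$-orthonormal coordinates, with $\chi$ transforming as a covector. By \eqref{frame}, we obtain an $O(\theta)$ perturbation of the following model: the values at the sites are zero, and tautness means
\begin{equation}\label{taut}
(\eta-\eta')^2+2(\chi-\chi')\cdot(z-z')=|z-z'|^2 .
\end{equation}

We make each $O$ taut to its three sites. In the model the solution is $\chi=0$, with $\eta$ equal to the circumradius.

Next let $O_1O_2$ be the Voronoi edge between the sites $P$ and $P'$. We seek a point $M$ on it, with values, that is taut to $P$, $P'$, $O_1$ and $O_2$. In the model write $P,P'=(0,\pm a)$ and $O_i=(a\sinh t_i,0)$, where $t_1=t-d$, $t_2=t+d$ and $d>0$. By reflection we may assume $t\ge0$. For $M=(x,0)$ with $\chi=(x-m,\chi_2)$, the four equations reduce to
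\[
\chi_2=0,\qquad \eta\cosh t_i-m\sinh t_i=a\quad(i=1,2),\qquad (x-m)^2=a^2+m^2-\eta^2 .
\]
They are solved by
\[
\eta=\frac{a\cosh t}{\cosh d},\qquad m=\frac{a\sinh t}{\cosh d},\qquad x=m+a\tanh d .
\]
The point $M$ lies strictly between $O_1$ and $O_2$, because $\sinh t>\sinh t_1\cosh d$ and $\sinh t+\sinh d\le\sinh t_2$.

At both $O$ and $M$, the equations consist of an invertible linear system and a quadratic equation with a simple root. The model configurations form a compact family. The implicit function theorem therefore solves the actual equations, within $O(\theta)$ of the model.

The triangles $PO_iM$ and $P'O_iM$ form a locally finite triangulation of $S$, since in every frame they are a small perturbation of the model triangulation. Their sides are comparable to $\ell$, their angles are bounded below, and all their edges are taut.

Let $\eta^1$ be the piecewise affine interpolant of the values. Let $\chi^1$ be the continuous piecewise quadratic interpolant whose second derivative along each edge is that of the field $q$ based at the midpoint of the edge. In any frame, $\chi^1$ differs from its piecewise affine interpolant by $O(\kappa^{-2})$ in $W^{1,\infty}$. A quadratic form is determined by its values on the three sides of a triangle. Tautness therefore shows that $\x^1=(\chi^1,\eta^1)$ has slack
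\begin{equation}\label{floor}
w^NR+O(\theta w^Ns^2).
\end{equation}

\emph{Step 4: every vertex has enough creases.} In the model, the piecewise affine interpolant has $\g=I$ exactly. We claim that at each vertex the edges across which $\nabla\eta$ jumps divide the plane into angles less than $\pi$. Note that $D\chi$ does not jump where $\nabla\eta$ does not.

Suppose the claim fails, and extend the star of the vertex homogeneously. The pair is then affine on a half plane, say $y<0$. Using \eqref{gauge} and subtracting an affine field from $\chi$, we may assume that the pair vanishes there and that $\g=0$ everywhere. On the sectors of $\{y>0\}$ adjacent to the $x$-axis, continuity and $\g_{12}=0$ give $\chi_1=0$. Integrating $\eta_x^2=-2\partial_x\chi_1$ along horizontal lines shows that $\eta_x\equiv0$. So the pair is affine on both closed half planes. In the original normalization, any two points in the same closed half plane then satisfy \eqref{taut}.

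However, two sites never satisfy \eqref{taut}. By the strict triangle inequality, neither do two Voronoi vertices of the same cell. A vertex of type $P$ or $O$ thus has three neighbours no two of which satisfy \eqref{taut}, a contradiction. At a vertex $M$, either the pair is affine or the dividing line contains a neighbour. In both cases some neighbour satisfies \eqref{taut} with all the others, which is again impossible.

By compactness, the actual vertices satisfy the geometric hypotheses of lemma \ref{vertex} with a uniform $b$, once $\theta$ is small.

\emph{Step 5: smoothing.} Round every edge with width $\omega_0w\ell$, where $\ell$ is evaluated at its midpoint. This is done outside small disjoint disks of radius $c\ell(v)$ about the vertices $v$, and it does not change \eqref{floor}.

At a vertex $v$, use its frame dilated by $1/w$, which leaves slopes and strains unchanged. Set aside the constants, the linear field $-\frac12w^NR_0z$, and the difference between $\chi^1$ and its piecewise affine interpolant. What remains satisfies lemma \ref{vertex} with $\delta=C\theta w^N$. Apply that lemma and restore the terms set aside. Join the result to the rounded pair by a cutoff in $c/(2w)\le|z|\le c/w$. By part (iii) of the lemma, this causes a strain $O(w^{N+1}+\delta)=O(\theta w^N)$.

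The resulting deformation $\x'$ satisfies \eqref{close} and $|D^2\eta'|\le C\kappa/w$. Its slack is
\[
R'=w^NR+s(v)^2R_*\Bigl(\frac{z-v}{w\ell(v)}\Bigr)+O(\theta w^Ns^2),
\]
where $v$ is a vertex nearest to $z$. Outside the disks the middle term is absorbed by the error. Let $d(z)$ be the distance to the set of vertices, so that $d\le C\ell$, and put
\[
s'=s\Bigl[w^{N/2}+\Bigl(1+\frac d{w\ell}\Bigr)^{-1-N/2}\Bigr].
\]
Then $s'\le2s$, $|\nabla s'|\le C\kappa/w$, and $R'$ is comparable to $(s')^2I$. This gives (a) and (b) for large $A'$. Since $s'/\kappa'\le\theta w\ell$, the bound on $\nabla R_*$ gives (c). Finally,
\[
(s')^{6/N}\le Cs^{6/N}\Bigl[w^3+\Bigl(1+\frac d{w\ell}\Bigr)^{-3}\Bigr],
\]
and integration over each triangle gives \eqref{area}.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of proposition \ref{crumple}]
Choose $N$, and then an integer $k$, so that $6/N+(2N+2)/k\le\epsilon$. Let $s_0$ be the function $s$ of section 4, and let $A_0=3+\sup_S(|\nabla\bar\eta|+s_0)$. Define $A_{j+1}=A_j'$, and fix $\theta$ below the thresholds of lemma \ref{stage} for $A_0,\dots,A_{k-1}$. Constants may now depend on all these choices.

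Put $w=\tau^{1/k}$. For small $\tau$, the deformation $\x_0=\bar\x$ has type $(A_0,\theta,w^{-N},s_0)$. Applying lemma \ref{stage} $k$ times gives deformations $\x_j$ of type $(A_j,\theta,\kappa_j,s_j)$ with
\[
\kappa_j\le Cw^{-N-j},\qquad\int_Ss_j^{6/N}\le Cw^{2j}.
\]
We discard the folds wherever the slack is already negligible. Since $s_j$ is $\kappa_j$-Lipschitz, there is a smooth cutoff $\vartheta_j$ that equals $0$ where $s_j\le\tau$, equals $1$ where $s_j\ge2\tau$, and satisfies $|\nabla^i\vartheta_j|\le C(\kappa_j/\tau)^i$ for $i\le2$. Define
\[
\x=\x_0+\sum_{j<k}\vartheta_j(\x_{j+1}-\x_j)=\x_k-\sum_{j<k}(1-\vartheta_j)(\x_{j+1}-\x_j).
\]
This equals $\bar\x$ near $\partial S$.

By \eqref{close} and the bounds on the slacks, both $\nabla(\eta_{j+1}-\eta_j)$ and the symmetric part of $D(\chi_{j+1}-\chi_j)$ are $O(s_j)$. The second formula for $\x$ and \eqref{close} then show that the strains of $\x$ and $\x_k$ differ by $O(\tau)$. Hence
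\[
\int_S|\gamma|^2\le C\tau^2+C\int_Ss_k^4\le C\tau^2+Cw^{2k}\le C\tau^2 .
\]
In the first formula, the out-of-plane part of the $j$th summand has Hessian $O(\kappa_{j+1})$. It is supported in $\{s_j\ge\tau\}$, a set of area at most $C\tau^{-6/N}w^{2j}$. Therefore
\[
\int_S|D^2\eta|^2\le C\tau^{-6/N}w^{-2N-2}\le C\tau^{-\epsilon}.\qedhere
\]
\end{proof}

\section{Boundary layer analysis}

\begin{proof}[Proof of theorem \ref{T2}]
It suffices to treat $\epsilon<1/10$.

(i) The upper bound follows from theorem \ref{T1}. For the lower bound, modify $\bar\x$ in $S$ by proposition \ref{crumple}. Copy the modification to the other sectors by rotation, alternating the sign of its out-of-plane part. This gives an $n$-periodic deformation $\x$ of the plane. By \eqref{gain}, for $h\le1$ the restriction of $\x^h$ to $B$ satisfies
\[
\tau^{-2}\E_\tau[\x^h]\le\B_n-c_0h+C_\epsilon h^2\tau^{-\epsilon}.
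\]
Take $h=c_0\tau^\epsilon/(2C_\epsilon)$.

(ii) Apply lemma \ref{calib} to both $\eta_\tau$ and $-\eta_\tau$. Together with (i), it gives
\begin{equation}\label{Dlow}
\D^*[\eta_\tau]\ge c\tau^\epsilon .
\end{equation}
Now use lemma \ref{two}(ii) with $\lambda=\tau^{1-4\epsilon}$. Since $\lambda+\tau/\lambda=o(\tau^{3\epsilon})$, we obtain $\lambda^{1-2/p}\|D^2\eta_\tau\|_{L^p}\ge c\tau^{3\epsilon}$. Thus $\|D^2\eta_\tau\|_{L^p}\ge c\tau^{-1+2/p+7\epsilon}$, and $\epsilon$ is arbitrary.

(iii) Since $|T[\eta_\tau]|\le C|D^2(\eta_\tau-\eta_n)|$, inequality \eqref{Dlow} gives $\int_B|D^2(\eta_\tau-\eta_n)|\ge c\tau^\epsilon$. The layers in question have area $O(\tau^\delta)$, so they contribute $O(\tau^{\delta/2})$ by the Cauchy--Schwarz inequality. Choose $\epsilon<\delta/2$.
\end{proof}

\section{Discussion}

Theorem \ref{T1} confirms that the $n$-saddle is the vanishing thickness limit on the disk. It also confirms that the branch point carries no concentration of energy at leading order. Theorem \ref{T2} shows that this does not make the branch point a mild defect. Its correction to the energy dominates that of every layer found in \cite{GV12}, and it forces curvatures of nearly the order of the inverse thickness. The proofs of parts (ii) and (iii) use minimality only through the energy bound. They therefore apply to any family that achieves a fixed fraction of the optimal gain.

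Several questions remain open.
\begin{enumerate}[(i)]
\item We have determined the exponent of the energy correction, but not whether the bound $1/\log(1/\tau)$ is attained. It would be if $\tau^{-\epsilon}$ could be replaced by $\log(1/\tau)$ in proposition \ref{crumple}.
\item Our test functions focus stress near the branch point. We have not proved where minimizers do so.
\item The theorems concern minimizers within $\A_n$. They do not exclude equilibria of higher energy that have the layers of \cite{GV12}. Our constants are far from optimal, so those layers may also describe minimizers at moderate thickness.
\item The results do not explain how the number of waves is selected in the experiments of \cite{KVS}.
\end{enumerate}

\end{document}
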